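\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}
\DontPrintSemicolon
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Cmax}{C_{\max}}
\newcommand{\pred}{\widehat\phi}

\title{An Elementary Proof of the Learning-Augmented Guarantee\\ for Unrelated-Machines Makespan Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Baba, Bampis and Mitropoulos (2026) recently showed how to use a prediction of the heavy assignments for makespan minimization on unrelated machines. Their approximation ratio is $1+\varepsilon$ for a correct prediction, grows with the error, and is always at most $2$. Their proof relies on linear programming, Shmoys--Tardos rounding and the classical $2$-approximation. We prove the same guarantee, within the same running-time bound, without using any external result. One loop replaces all three tools: a most loaded machine either sends a job to a cheaper machine or raises its own price by one. The analysis of this loop consists of two invariants and one sum.
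\end{abstract}

\section{Introduction}

In the scheduling problem $R\|\Cmax$, each of $n$ jobs must be placed on one of $m$ machines, job $j$ takes time $p_{ij}$ on machine $i$, and the largest load is to be minimized. \citet{LST} obtained a $2$-approximation by rounding a linear program (LP), and ruled out any ratio below $3/2$ unless $\mathrm P=\mathrm{NP}$.

Predictions offer a way around such barriers. A learning-augmented algorithm should be nearly optimal given a correct prediction (\emph{consistency}), lose little when the error is small (\emph{smoothness}), and keep a worst-case ratio on every prediction (\emph{robustness}). Answering a question of \citet{AEPV}, \citet[Theorem~5.2]{BBM} achieved all three for $R\|\Cmax$. For $\varepsilon\in(0,1)$ and a search budget $K$, they find a schedule of makespan at most
\begin{equation}\label{eq:goal}
\min\bigl\{\OPT+\max\{\varepsilon\OPT,R^-_K\}+R^+,\ 2\OPT\bigr\}
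\end{equation}
in time $O((mn)^K\,\mathrm{poly}(m,n,\log P,1/\varepsilon))$. Here $P=\max_{i,j}p_{ij}$, while $R^-_K$ and $R^+$ measure false negatives and false positives (Section~\ref{sec:errors}).

The hard step in this result is to place the jobs that the prediction leaves open, losing at most the length of one short job. \citet{BBM} delegate it to an LP solver and the rounding theorem of \citet{ST}. They invoke the algorithm of \citet{LST} separately, for robustness and to locate $\OPT$.

In this work, we carry out that step directly, with a different algorithm. The entire proof of \eqref{eq:goal}, including the factor $2$, then takes about one page (Theorems~\ref{thm:inner} and~\ref{thm:outer}). Table~\ref{tbl:compare} lists what each proof needs.

\begin{table}[ht]
\centering
\caption{Ingredients of the two proofs of \eqref{eq:goal}.}
\label{tbl:compare}
\smallskip
\small
\begin{tabular}{lll}
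\toprule
 & \textbf{\citet{BBM}} & \textbf{This paper}\\
\midrule
Placing the open jobs & LP solver and Shmoys--Tardos rounding & one loop (Algorithm~\ref{alg:inner})\\
The bound $2\OPT$ & algorithm of \citet{LST} & same loop, empty prediction\\
Thresholds searched & two, nested & one\\
Results used without proof & LP solvability, rounding, $2$-approximation & none\\
\bottomrule
\end{tabular}
\end{table}

We make two contributions.
\begin{itemize}
\item We give a price-raising loop that has the additive guarantee needed for \eqref{eq:goal}. It works only with integral schedules and integer prices. It computes no extreme point, matching or flow, and it needs no target makespan.
\item We derive both terms of \eqref{eq:goal} from that one guarantee, with no loss in either. The number of arithmetic operations does not depend on the processing times. The same algorithm also attains the bound of \citet{BBM} for editable predictions (Appendix~\ref{apx:edit}).
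\end{itemize}

\section{Related work}

\paragraph{Scheduling with predictions.}
The prediction model, the error measures and the bound \eqref{eq:goal} are due to \citet{BBM}. We also keep two ideas from their proof: trying all corrections of at most $K$ jobs, and comparing with a schedule that mixes the prediction with an optimum. For restricted assignment, \citet[Theorem~2]{Xef} enumerates a single size threshold together with a few corrections, and fixes the jobs above the threshold. Our outer layer has the same form. \citet[Theorem~2.1]{SST} treat the case in which the long assignments are known exactly. All three works place the remaining jobs by LP rounding.

\paragraph{Combinatorial algorithms for $R\|\Cmax$.}
The closest predecessor of our inner layer is the $2$-approximation of \citet{GMW}, which already avoids the LP and keeps jobs unsplit. It adapts a minimum-cost flow method to a generalized network, using node potentials and unsplittable blocking flows. Our loop needs no flow subroutine, since each step moves one job or increments one counter. Earlier, \citet{PST} used machine weights to solve the LP approximately, which gives ratio $2+\varepsilon$ after rounding.

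\paragraph{Auctions and prices.}
Alternating local moves with price increases is the pattern of auction algorithms \citep{Ber} and of push--relabel \citep{GT}. Our first invariant is a form of the approximate complementary slackness used there, and summing it is the usual weak-duality argument. In fair division, \citet{FSVX} combine transfers and price changes to equalize loads up to one item in pseudo-polynomial time. What we add is the particular rule in Algorithm~\ref{alg:inner} and its short analysis.

\section{Problem setup}

\paragraph{Problem definition.}
Write $[r]=\{1,\dots,r\}$. An instance consists of numbers $p_{ij}>0$ for $i\in[m]$ and $j\in[n]$. A schedule $\sigma\colon[n]\to[m]$ gives machine $i$ the load $\ell_i(\sigma)=\sum_{j:\sigma(j)=i}p_{ij}$. Its makespan is $\Cmax(\sigma)=\max_i\ell_i(\sigma)$, and $\OPT$ is the least makespan. Running times that involve $\log P$ refer, as usual, to integer processing times.

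\paragraph{Prediction model.}
A prediction is a map $\pred\colon[n]\to[m]\cup\{\bot\}$, where $\bot$ stands for abstention. The \emph{empty prediction} abstains on every job. We put $p_{\bot,j}=0$.

\section{Algorithm}

The inner layer balances the loads when each job is confined to a given set of machines. The outer layer builds these sets from the prediction. All ties are broken arbitrarily.

\subsection{Inner layer: balancing by prices}

Let $M_1,\dots,M_n\subseteq[m]$ be nonempty. A schedule $s$ is \emph{admissible} if $s(j)\in M_j$ for every $j$. Each machine $i$ has a price $w_i$ per unit of time, so that job $j$ costs $w_ip_{ij}$ there.

\begin{algorithm}[ht]
\caption{Inner layer: \textsc{Balance}$(M_1,\dots,M_n;N)$}
\label{alg:inner}
Let $s$ be any admissible schedule, and set $w_i\gets1$ for all $i\in[m]$\;
\While{every price is at most $N$}{
  Let $i$ be a machine of maximum load in $s$\;
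  \eIf{some job $j$ on $i$ has $w_ip_{ij}>\min_{k\in M_j}w_kp_{kj}$}{
    move one such job $j$ to a machine $k\in M_j$ attaining the minimum\;
  }{
    $w_i\gets w_i+1$\;
  }
}
\Return{a schedule of least makespan among all values taken by $s$}\;
\end{algorithm}

\subsection{Outer layer: searching over one threshold}

Given a prediction $\psi$ and a threshold $\tau\ge0$, we enforce the predicted assignments longer than $\tau$ and forbid all other assignments longer than $\tau$:
\begin{equation}\label{eq:sets}
M_j(\psi,\tau)=
\begin{cases}
\{\psi(j)\} & \text{if } p_{\psi(j),j}>\tau,\\
\{i\in[m]: p_{ij}\le\tau\} & \text{otherwise.}
\end{cases}
\end{equation}
Let $\Psi$ consist of the empty prediction and all predictions that differ from $\pred$ on at most $K$ jobs. Let $\Lambda=\{0\}\cup\{p_{ij}:i\in[m],\,j\in[n]\}$.

\begin{algorithm}[ht]
\caption{Outer layer: \textsc{Search}$(\varepsilon,K,\pred)$}
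\label{alg:outer}
\ForEach{$(\psi,\tau)\in\Psi\times\Lambda$ for which all sets $M_j(\psi,\tau)$ are nonempty}{
  run \textsc{Balance} on these sets with $N=\lceil 2m/\varepsilon\rceil$\;
}
\Return{a schedule of least makespan among the outputs}\;
\end{algorithm}

\section{Analysis}

\subsection{Prediction error measures}\label{sec:errors}

Fix an optimal schedule $\sigma^\star$. The jobs that are predicted heavy, and the heavy jobs that are missed, form the sets
\[
H=\{j: p_{\pred(j),j}>\varepsilon\OPT\},
\qquad
\mathrm{Miss}=\{j\notin H: p_{\sigma^\star(j),j}>\varepsilon\OPT\}.
\]
The false-negative error $R^-_K$ is the $(K+1)$-st largest of the values $p_{\sigma^\star(j),j}$ for $j\in\mathrm{Miss}$, counted with multiplicity. It is $0$ if $|\mathrm{Miss}|\le K$. The false-positive error is
\[
R^+=\max_{i\in[m]}\ \sum_{j\in H:\ \pred(j)=i\ne\sigma^\star(j)}p_{ij}.
\]
These are exactly the quantities $R^-_{\OPT,K}(\pred,\sigma^\star)$ and $R^+_{\OPT}(\pred,\sigma^\star)$ of \citet{BBM}.

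\subsection{Guarantees for the inner layer}

\begin{theorem}[Inner-layer guarantee]\label{thm:inner}
Let $N\ge1$ be an integer and let $\tau\ge0$. Suppose that $p_{ij}\le\tau$ whenever $i\in M_j$ and $|M_j|\ge2$. Then Algorithm~\ref{alg:inner} stops within $mN(n+1)$ iterations. If some admissible schedule $\sigma$ has makespan $C$, the output has makespan
\[
B\le C+\max\{\tau,\ mC/N\}.
\]
\end{theorem}

\begin{proof}
There are at most $mN$ price increases. While the prices stay fixed, each job moves at most once, because it moves to a cheapest machine. This bounds the number of iterations.

Two invariants hold throughout the run.

\smallskip
(a) \emph{If job $j$ is on machine $i$, then $(w_i-1)p_{ij}\le w_kp_{kj}$ for all $k\in M_j$.}

Initially the left side is $0$. A job that has just moved is on a cheapest machine, so it satisfies (a). The price $w_i$ rises by one only when $i$ is cheapest for all of its jobs, so these jobs satisfy (a) afterwards. For all other jobs, this increase can only enlarge the right side.

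\smallskip
(b) \emph{If $w_i>1$, then $\ell_i(s)\ge B-\tau$.}

A machine raises its price or loses a job only when it has maximum load. That load is at least $B$, since $B$ is the least makespan of the whole run. A job that leaves has $|M_j|\ge2$, so it takes away at most $\tau$.

\smallskip
Now consider the final $s$ and $w$. Summing (a) over all jobs, with $k=\sigma(j)$, gives
\[
\sum_i(w_i-1)\,\ell_i(s)\le\sum_iw_i\,\ell_i(\sigma)\le C\sum_iw_i,
\]
and hence
\begin{equation}\label{eq:sum}
\sum_i(w_i-1)\bigl(\ell_i(s)-C\bigr)\le mC.
\end{equation}
Suppose that $B>C+\tau$, as otherwise we are done. By (b), every term of \eqref{eq:sum} is nonnegative. The machine chosen in the last iteration has $w_i-1=N$ and load at least $B$. Therefore $N(B-C)\le mC$.
\end{proof}

\paragraph{Interpretation.}
The term $\tau$ is the loss from keeping jobs whole, and $mC/N$ is the loss from stopping at bounded prices. The theorem charges the larger of the two rather than their sum. This is why approximate prices suffice for the exact bound \eqref{eq:goal}, and in particular for ratio $2$ rather than $2+\varepsilon$.

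\subsection{Guarantees for the outer layer}

\begin{theorem}[Outer-layer guarantee]\label{thm:outer}
For every $\varepsilon\in(0,1)$, integer $K\ge0$, prediction $\pred$ and optimal schedule $\sigma^\star$, the output $S$ of Algorithm~\ref{alg:outer} satisfies
\begin{align*}
\Cmax(S)&\le\min\bigl\{\OPT+\max\{\varepsilon\OPT,R^-_K\}+R^+,\ 2\OPT\bigr\}\\
&\le\min\bigl\{(1+\varepsilon)\OPT+R^-_K+R^+,\ 2\OPT\bigr\}.
\end{align*}
The algorithm uses $O((mn)^K m^4n^3/\varepsilon)$ arithmetic operations and comparisons, and runs in time $O((mn)^K\,\mathrm{poly}(m,n,\log P,1/\varepsilon))$.
\end{theorem}

\begin{proof}
Let $\psi\in\Psi$, let $\tau\ge\varepsilon\OPT$ be real, and let $\sigma$ be admissible for the sets $M_j(\psi,\tau)$. Then
\begin{equation}\label{eq:key}
\Cmax(\sigma)\le2\OPT\quad\Longrightarrow\quad\Cmax(S)\le\Cmax(\sigma)+\tau.
\end{equation}
Indeed, rounding $\tau$ down to the nearest element of $\Lambda$ does not change the sets \eqref{eq:sets}, so the algorithm runs \textsc{Balance} on them. They satisfy the hypothesis of Theorem~\ref{thm:inner}, and $m\Cmax(\sigma)/N\le\varepsilon\OPT\le\tau$.

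\smallskip
\emph{Robustness.} Apply \eqref{eq:key} with the empty prediction, $\tau=\OPT$ and $\sigma=\sigma^\star$. This gives $\Cmax(S)\le2\OPT$. Consequently, the conclusion of \eqref{eq:key} also holds when $\Cmax(\sigma)>2\OPT$.

\smallskip
\emph{Smoothness.} Let $\sigma$ follow $\pred$ on $H$ and $\sigma^\star$ elsewhere. Relative to $\sigma^\star$, each machine gains load at most $R^+$, so $\Cmax(\sigma)\le\OPT+R^+$. Put
\[
\tau=\max\{\varepsilon\OPT,R^-_K\},
\qquad
U=\{j\notin H: p_{\sigma^\star(j),j}>\tau\}.
\]
Then $U\subseteq\mathrm{Miss}$, and $|U|\le K$ by the definition of $R^-_K$. So the prediction $\psi$ that follows $\sigma^\star$ on $U$ and $\pred$ elsewhere lies in $\Psi$. We check that $\sigma(j)\in M_j(\psi,\tau)$ for every $j$.
\begin{itemize}
\item If $j\in H\cup U$, then $\sigma(j)=\psi(j)$, and this machine is allowed in both cases of \eqref{eq:sets}.
\item Otherwise $p_{\psi(j),j}=p_{\pred(j),j}\le\tau$, so the second case of \eqref{eq:sets} applies, and $p_{\sigma(j),j}=p_{\sigma^\star(j),j}\le\tau$.
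\end{itemize}
Hence $\Cmax(S)\le\Cmax(\sigma)+\tau\le\OPT+R^+ +\tau$. This proves the first inequality of the theorem. The second follows from $\tau\le\varepsilon\OPT+R^-_K$.

\smallskip
\emph{Running time.} We have $|\Psi|\le1+\sum_{r\le K}\binom nr m^r\le1+e\,(mn)^K$ and $|\Lambda|\le mn+1$. Each call to \textsc{Balance} has $O(m^2n/\varepsilon)$ iterations of $O(mn)$ operations each. On integer inputs, all loads and costs are integers at most $(n+N)P$.
\end{proof}

\paragraph{Interpretation.}
Robustness and smoothness are the same inequality \eqref{eq:key}, applied to two different schedules. Consistency is the special case $R^+=0$ and $|\mathrm{Miss}|\le K$, where the makespan is at most $(1+\varepsilon)\OPT$.

\section{Conclusion}

The guarantee of \citet{BBM} follows from a single price-raising loop and a search over one threshold. Their algorithm is replaced by a more elementary one, while the prediction model, error measures and approximation bound are unchanged, and the running time stays within their bound. With the empty prediction and $\varepsilon=1/2$, the argument is also a self-contained proof that $R\|\Cmax$ has a polynomial-time $2$-approximation.

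\begin{thebibliography}{99}

\bibitem[Antoniadis et~al.(2025)]{AEPV}
A.~Antoniadis, M.~Eli\'a\v{s}, A.~Polak, and M.~Venzin.
Approximation algorithms for combinatorial optimization with predictions.
In \emph{ICLR}, 2025.

\bibitem[Baba et~al.(2026)]{BBM}
K.~Baba, E.~Bampis, and G.~Mitropoulos.
Learning-augmented approximation for unrelated-machines makespan scheduling.
arXiv:2606.13133, 2026.

\bibitem[Bertsekas(1992)]{Ber}
D.~P. Bertsekas.
Auction algorithms for network flow problems: A tutorial introduction.
\emph{Computational Optimization and Applications}, 1:7--66, 1992.

\bibitem[Freeman et~al.(2020)]{FSVX}
R.~Freeman, S.~Sikdar, R.~Vaish, and L.~Xia.
Equitable allocations of indivisible chores.
arXiv:2002.11504, 2020.

\bibitem[Gairing et~al.(2007)]{GMW}
M.~Gairing, B.~Monien, and A.~Woclaw.
A faster combinatorial approximation algorithm for scheduling unrelated parallel machines.
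\emph{Theoretical Computer Science}, 380:87--99, 2007.

\bibitem[Goldberg and Tarjan(1988)]{GT}
A.~V. Goldberg and R.~E. Tarjan.
A new approach to the maximum-flow problem.
\emph{Journal of the ACM}, 35(4):921--940, 1988.

\bibitem[Lenstra et~al.(1990)]{LST}
J.~K. Lenstra, D.~B. Shmoys, and \'E.~Tardos.
Approximation algorithms for scheduling unrelated parallel machines.
\emph{Mathematical Programming}, 46:259--271, 1990.

\bibitem[Plotkin et~al.(1995)]{PST}
S.~A. Plotkin, D.~B. Shmoys, and \'E.~Tardos.
Fast approximation algorithms for fractional packing and covering problems.
\emph{Mathematics of Operations Research}, 20(2):257--301, 1995.

\bibitem[Schieber et~al.(2026)]{SST}
B.~Schieber, H.~Shachnai, and T.~Tamir.
Trusted advice for scheduling on unrelated machines.
arXiv:2611.29883, 2026.

\bibitem[Shmoys and Tardos(1993)]{ST}
D.~B. Shmoys and \'E.~Tardos.
An approximation algorithm for the generalized assignment problem.
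\emph{Mathematical Programming}, 62:461--474, 1993.

\bibitem[Xefteris(2026)]{Xef}
M.~Xefteris.
From estimates to schedules: Learning-augmented restricted assignment.
arXiv:2606.08377, 2026.

\end{thebibliography}

\appendix

\section{Editable predictions}\label{apx:edit}

Write $R^-_0(\psi)$ and $R^+(\psi)$ for the errors of Section~\ref{sec:errors}, computed with $\psi$ in place of $\pred$ and with budget $0$.

\begin{corollary}[Arbitrary corrections]
If $\psi$ differs from $\pred$ on at most $K$ jobs, then the output $S$ of Algorithm~\ref{alg:outer} satisfies
\[
\Cmax(S)\le\OPT+\max\{\varepsilon\OPT,R^-_0(\psi)\}+R^+(\psi).
\]
\end{corollary}

\begin{proof}
\textsc{Search}$(\varepsilon,K,\pred)$ makes every call that \textsc{Search}$(\varepsilon,0,\psi)$ makes. Apply Theorem~\ref{thm:outer} to the latter.
\end{proof}

\citet[Appendix~E]{BBM} apply the $K$ edits to the restriction of $\pred$ to $H$. Applying the same edits to $\pred$ itself produces the same heavy assignments, and therefore the same errors. The corollary and the bound $2\OPT$ thus give their outer-layer guarantee for editable predictions.

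\section{The original LP-based algorithm}

The schedule $\sigma$ from the smoothness step also certifies \eqref{eq:goal} for the original algorithm of \citet{BBM}. We record this for completeness; nothing above depends on it. That algorithm is defined through two polynomial-time subroutines, so here we use their specifications. The first returns a schedule of makespan $B_0\le2\OPT$ \citep{LST}. The second turns a fractional assignment supported on pairs with $p_{ij}\le\theta$ into an integral one, adding at most $\theta$ to each load \citep[Theorem~2.1]{ST}.

The algorithm tries every $T\in[B_0/2,B_0]$ that is an endpoint or has the form $p_{ij}/\varepsilon$. It fixes the predicted assignments longer than $\varepsilon T$ and, in all possible ways, up to $K$ assignments of other jobs that are longer than $\varepsilon T$. For each $\theta\in\{\varepsilon T\}\cup\{p_{ij}:p_{ij}\ge\varepsilon T\}$, it finds a fractional completion of least makespan on the pairs with $p_{ij}\le\theta$, if one exists, and rounds it. It returns the best of these $O((mn)^{K+2})$ schedules and the schedule of makespan $B_0$.

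Take $\sigma$, $\tau$ and $U$ from the smoothness step. Let $T$ be the largest value tried with $T\le\OPT$, and let $\theta$ be the largest value tried for this $T$ with $\theta\le\tau$. No $p_{ij}$ lies in $(\varepsilon T,\varepsilon\OPT]$ or in $(\theta,\tau]$. Hence one trial fixes exactly the restriction of $\sigma$ to $H\cup U$, and $\sigma$ is a feasible completion in that trial. The rounded schedule has makespan at most $\Cmax(\sigma)+\theta\le\OPT+R^+ +\tau$. Together with $B_0\le2\OPT$, this gives \eqref{eq:goal}.

\end{document}
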